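# The Square-Root Price of Man-in-the-Middle Attack Detection in Continuous-Time Linear Quadratic Control

Claude

*Autonomous unpublished manuscript*

**Abstract—**We study learning-based man-in-the-middle (MITM) attacks on the fully observed continuous-time linear quadratic regulator (LQR), with a fixed number $n$ of states and $m$ of inputs, a known cost, and unknown system matrices. The adversary listens for time $t_b$ and then spoofs the state without further use of the plant. For finite Markov decision processes, Rani and Franceschetti give the law $t_a=\Theta(t_b)$ for the agent's learning time and leave the continuous-time LQR open. We show that in the LQR a nearly optimal controller discloses the plant. If the detection window is $o(t_b)$, no agent with regret $o(\sqrt{t_b})$ does asymptotically better than chance, even if it knows the plant exactly. We find the sharp local constant in this law at miss probability $1/2$.

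For a plant drawn uniformly from a ball, we also determine the optimal miss probability up to constant factors. With a window of at most $t_b$ and enough training, a small miss probability $\delta$ costs regret $\Theta(\delta^{-1/(nm)}\sqrt{t_b})$ for large $t_b$. With an unrestricted detection phase, training error of order $t_a^{-1/2}$, and a regret rate $s$ between order $1/t_a$ and a small constant, the miss probability has order $(1+t_a/t_b)^{-k/2}(1+st_a)^{-nm/2}$. Here $k=n(n+1)/2$ for a model-free agent and $k=n^2$ for a model-based one.

## I. Introduction

A controller that reaches its plant through a network can be cut off from it without noticing. In a man-in-the-middle attack, an adversary takes over the actuators and sends the controller fabricated measurements of normal operation. The controller must decide from those measurements whether the plant is still there.

Replayed measurements can be exposed by a watermark in the control signal [2]. A watermark also exposes an adversary that knows the dynamics, provided that it cannot read the control signal [3]. In a *learning-based attack*, the adversary reads both signals and learns the dynamics by listening. Khojasteh et al. [4] bound its probability of deception. Rangi et al. [5] bound the time and control energy needed to expose it. Ziemann and Sandberg [6] design controllers that slow its learning.

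Rani and Franceschetti [1], [7], [8] let the legitimate agent be a learner as well. Their Bellman Deviation Detection (BDD) algorithm tests the feedback against a learned Q-function, and it succeeds under an *information advantage* condition. For finite Markov decision processes (MDPs), [1] states that the agent's learning time $t_a$ must be of the order of the adversary's learning time $t_b$. It also states that model-free and model-based detectors are equally efficient in this sense, and it poses the extension to the continuous-time LQR as an open problem.

We determine how far these conclusions extend. A deterministic policy on a finite MDP takes finitely many values, so it reveals a bounded amount of information. An LQR gain is a real matrix, and together with the closed loop that it produces, the optimal gain determines the plant. An agent that controls well therefore gives its advantage away. Detuning the gain by $\eta$ costs regret $\eta^2t_b$ and leaves the adversary with an error of order $\eta$. Exposing that error takes probing energy $\eta^{-2}$. The sum of the two costs is at least $2\sqrt{t_b}$.

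The identification fact is essentially due to Polderman [9], in discrete-time adaptive control. The same geometry underlies the $\sqrt T$ regret lower bounds for learning the LQR [10], [11]. Those bounds come from the agent's ignorance, whereas our square-root bound holds for an agent that knows the plant. The linear models in [4], [5] have a known input matrix, and the explicit information bound in [4] assumes that the control reveals nothing about the plant beyond what the states reveal. Altering a gain to mislead a learner is studied in [12], [13]. To our knowledge, the regret that MITM detection requires has not been determined before.

### A. Contributions

All results concern the model of Section III, with fixed dimensions.

1. **Detuned Bellman Deviation Detection.** We give a detector that retains only a Q-function estimate from training. We bound its miss probability against every spoofing strategy that does not consult the plant (Theorem 1).
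2. **Identification from Optimality.** We give an eavesdropper that approximately recovers both system matrices from any low-regret trajectory, without excitation (Theorem 2).
3. **Extension to Asynchronous Attacks.** For a small miss probability, guarding $L$ consecutive windows takes regret exponential in $L$, until the regret reaches order $t_b$. The bound has the right order for each fixed $L$ (Theorem 3).
4. **Learning Time and Cost Tradeoff.** We find the order of the optimal miss probability with and without a charge for the detection phase (Theorems 4 and 5). Without the charge, the linear law of [1] holds at the regret rate of a greedy agent and fails at any small fixed regret rate. For short windows we also find the sharp local constant in the square-root law at miss probability $1/2$ (Theorem 6).

## II. Mathematical Preliminaries and Notation

The plant is
$$dx_t=(Ax_t+Bu_t)\,dt+dw_t,\qquad x_0=0,\tag{1}$$
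where $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$, and $w$ is a standard Brownian motion. The running cost is $x^TSx+|u|^2$, with $S\succ0$ known to all parties. Any known positive definite noise covariance and input weight reduce to this form by a change of coordinates. The parameter $\theta=(A,B)$ lies in a closed ball $\Theta$ of positive radius that consists of stabilizable pairs.

The Riccati equation
$$A^TP+PA-PBB^TP+S=0\tag{2}$$
has a unique positive definite solution $P_\theta$, which is smooth in $\theta$. The optimal policy is $u=-K_\theta x$ with $K_\theta=B^TP_\theta$. Itô's formula gives the Bellman equation
$$d(x^TP_\theta x)+(x^TSx+|u|^2-\operatorname{tr}P_\theta)\,dt=|u+K_\theta x|^2dt+2x^TP_\theta\,dw.$$
The value function is thus $x^TP_\theta x$ and the advantage function is $|u+K_\theta x|^2$. We identify the *Q-function* with the pair $(P_\theta,K_\theta)$. The *regret* on an interval is
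$$\mathcal R[a,b]=\int_a^b|u_t+K_\theta x_t|^2\,dt .$$

For a Hurwitz matrix $F$, let
$$\mathcal L_F(N)=\int_0^\infty e^{F^Tt}Ne^{Ft}dt,\qquad \Sigma_F=\int_0^\infty e^{Ft}e^{F^Tt}dt .$$
Then $X=\mathcal L_F(N)$ is the unique solution of $F^TX+XF+N=0$. We write $\Sigma_\theta=\Sigma_{A-BK_\theta}$.

Matrix norms are Frobenius norms, and $\Phi$ is the standard normal distribution function. We fix a false-alarm level $\alpha\in(0,1/2)$. Positive constants $c,C,s_0,t_0$ depend only on $\Theta$, $S$, $\alpha$ and the constant $C_0$ below, unless stated otherwise. The values of $c$ and $C$ may change between occurrences, and $\asymp$ denotes equality up to such factors. All proofs are in the appendices.

## III. Problem Statement

**Training.** As in [1], we describe training by its accuracy. Let $\psi(\theta)$ be what the agent learns, and let $k+nm$ be its dimension:

- For a *model-free* agent, $\psi(\theta)=(P_\theta,K_\theta)$ and $k=n(n+1)/2$.
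- For a *model-based* agent, $\psi(\theta)=\theta$ and $k=n^2$.

Training for time $t_a$ yields private data $\sigma$ and an estimate $\hat\psi=\hat\psi(\sigma)$. With $\epsilon=t_a^{-1/2}$ and $p=k+nm+2$, we assume the following for all $\theta,\theta'\in\Theta$.

- **(T1)** $\Pr_\theta(\|\hat\psi-\psi(\theta)\|>z\epsilon)\le C_0z^{-p}$ for all $z>0$.
- **(T2)** The laws of $\sigma$ under $\theta$ and $\theta'$ are within $C_0\|\psi(\theta)-\psi(\theta')\|/\epsilon$ in total variation.

Upper bounds use only (T1), and lower bounds use only (T2). Both hold if $\sigma=\hat\psi$ is $\psi(\theta)$ plus Gaussian noise of standard deviation $\epsilon$. In the model-based case, (T2) also holds for an entire training trajectory with $\mathbb E\int(|x|^2+|u|^2)\,dt=O(t_a)$, by Girsanov's theorem and Pinsker's inequality. The value $t_a=\infty$ means exact knowledge. By moving $\hat\psi$ to a nearest point, we may assume that $\hat\psi\in\psi(\Theta)$.

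**Learning phase.** On $[0,t_b]$ the agent controls the plant and the adversary records $H=(x_t,u_t)_{t\le t_b}$. The control may be any progressively measurable functional of the received path, of $\sigma$, and of private coins. We require only that it grow at most linearly in the path, with an arbitrary constant. The closed loop then has a unique law, given by Girsanov's formula [14, Secs. 3.5 and 5.3].

**Attack phase.** If there is an attack, then from time $t_b$ on the adversary generates the received path. It does so causally, from $H$, the agent's controls, and its own coins. As in [1], it makes no further use of the plant. It knows $S$, $\Theta$ and the agent's strategy. The agent must declare a breach by time $t_b+t_c$.

We consider two regret budgets.

- *Free detection:* $\mathcal R[0,t_b]\le st_b$. The agent chooses any finite $t_c$ and is not charged after $t_b$. This corresponds to the limit $t_c\to\infty$ in [1].
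- *Paid detection:* $t_c$ is given, and $\mathcal R[0,t_b+t_c]\le R$.

**Definition 1 (Admissible Agent).** An agent is admissible if, for every $\theta\in\Theta$ and in the absence of an attack, with probability at least $1-\alpha$ it meets its budget and declares no breach.

**Definition 2 (Miss Probability).** The miss probability is the probability that no breach is declared under attack. Unless a plant is specified, $\theta$ is uniform on $\Theta$. We write $\delta^*$ for its infimum over admissible agents, after taking the supremum over adversaries.

**Problem Statement:** Determine $\delta^*$ as a function of the learning times and the budget.

## IV. A Detection Algorithm Based on Detuned Bellman Deviation

### A. Algorithmic Description

The detector and the attack both rest on the following map.

**Definition 3 (Inversion Map).** For $m\times n$ matrices $Y$ and $K$, let
$$N(Y,K)=S+Y^TY-(Y-K)^T(Y-K).$$
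Let $\mathcal O$ be the open set of triples $(F,Y,K)$ with $F$ Hurwitz and $N(Y,K)\succ0$. On $\mathcal O$, define
$$\mathsf P=\mathcal L_F(N(Y,K)),\qquad \mathsf B=\mathsf P^{-1}K^T,\qquad \Psi=(F+\mathsf BY,\ \mathsf B).$$

**Lemma 1.** *Let $(F,Y,K)\in\mathcal O$. A pair $\theta=(A,B)$ equals $\Psi(F,Y,K)$ if and only if it is stabilizable, $F=A-BY$, and $K=K_\theta$. In that case $P_\theta=\mathsf P(F,Y,K)$.*

*Moreover, there are $\rho_0>0$ and a compact set $\mathcal C\subset\mathcal O$ that contains the $\rho_0$-ball about $(A-BY,Y,K_\theta)$ whenever $\theta\in\Theta$ and $\|Y-K_\theta\|\le\rho_0$. The maps $\mathsf P$, $\mathsf B$ and $\Psi$ are Lipschitz on $\mathcal C$.*

An observer who sees the gain $Y$ and the closed loop $F$ therefore lacks only $K_\theta-Y$. Our detector makes this difference random.

**Algorithm 1: Detuned Bellman Deviation Detection**

*Input:* the estimate $(\hat P,\hat K)$, a detuning level $\eta$, a probe energy $E$, an integer frequency $\omega$, and a constant $\kappa\ge1$.

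1. Draw $Y$ uniformly from the ball of radius $\eta$ about $\hat K$. Apply $u=-Yx$ on $[0,t_b]$.
2. On $[t_b,t_b+t_c]$ apply $u=-Yx+v$, where
$$v_{t,j}=\sqrt{2E/t_c}\,\sin\big(2\pi j\omega(t-t_b)/t_c\big),\qquad j=1,\dots,m.$$
3. Integrating over this window, compute
$$\tilde F=\Big(\int dx\,x^T\Big)\Big(\int xx^Tdt\Big)^{-1},\qquad \tilde B=\frac1E\int dx\,v^T .$$
4. Compute the Bellman deviations
$$D_0=\tilde F^T\hat P+\hat P\tilde F+N(Y,\hat K),\qquad D_1=\hat P\tilde B-\hat K^T .$$
5. Set $r_0=\kappa(\epsilon+t_c^{-1/2})$ and $r_1=\kappa(\epsilon+E^{-1/2})$. Declare a breach if $\|D_0\|>r_0$, if $\|D_1\|>r_1$, or if a statistic is undefined.

If the state has drift $\tilde Fx+\tilde Bv$, the Bellman equation for $(\hat P,\hat K)$ has residual drift $x^TD_0x+2x^TD_1v$. The two matrices thus play the role of the mean Bellman deviations in [1].

A model-based agent with estimate $\hat\theta=(\hat A,\hat B)$ takes $\hat K=K_{\hat\theta}$, and uses $D_0=\tilde F-(\hat A-\hat BY)$ and $D_1=\tilde B-\hat B$.

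### B. Correctness of the Algorithm

**Theorem 1.** *Assume (T1). There are constants $\kappa$ and $c_0$ such that the following holds when $\epsilon\le\eta\le c_0$, $t_b\ge1$, $t_c\ge1/c_0$, $E\ge1$, and $\omega$ is large enough in terms of $t_c$ and $E$.*

*(a) For every $\theta\in\Theta$, without an attack and with probability at least $1-\alpha$, Algorithm 1 declares no breach and*
$$\mathcal R[0,t_b]\le C\eta^2t_b,\qquad \mathcal R[t_b,t_b+t_c]\le C(\eta^2t_c+E).$$

*(b) Against every adversary, its miss probability is at most*
$$C\,(r_1/\eta)^{nm}\,\min\{1,r_0\sqrt{t_b}\}^{k}.$$

### C. System Identification from Optimality

Under a fixed gain, least squares cannot separate $A$ from $B$. The next algorithm separates them by using the fact that the agent controls well.

**Algorithm 2: Inverse-Optimal Identification**

1. Integrating over $[0,t_b]$, compute
$$G=\int xx^Tdt,\qquad Y=-\Big(\int ux^Tdt\Big)G^{-1},\qquad \hat F=\Big(\int dx\,x^T\Big)G^{-1}.$$
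2. Choose a guess $\tilde K$ of the optimal gain. The default is $\tilde K=Y$.
3. Simulate (1) with parameter $\Psi(\hat F,Y,\tilde K)$, starting from the current state. Use any fixed plant if the triple is outside $\mathcal C$.

**Theorem 2.** *For every $\beta>0$ there are $C,s_0,t_0$, depending also on $\beta$, with the following property. Let $t_b\ge t_0$ and $s\le s_0$. Take any $\theta\in\Theta$ and any agent, even one that knows $\theta$. Outside an event of probability $\beta$, the bound $\mathcal R[0,t_b]\le st_b$ implies*
$$\|Y-K_\theta\|\le C\sqrt s,\qquad \|\hat F-(A-BY)\|\le Ct_b^{-1/2},\tag{3}$$
$$\|G/t_b-\Sigma_\theta\|\le C(\sqrt s+t_b^{-1/2}),\qquad \operatorname{tr}\big[(Y-K_\theta)G(Y-K_\theta)^T\big]\le\mathcal R[0,t_b].\tag{4}$$

By Lemma 1, the default model is then within $C(\sqrt s+t_b^{-1/2})$ of the plant. The agent need not be linear or time invariant.

### D. Extension to Asynchronous Attacks

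An attack that begins before $t_b$ gives the adversary less data, so Theorem 1 still applies. An attack that begins later is harder to detect, because the adversary has watched the earlier tests.

Let $t_j=t_b+(j-1)t_c$. The attack may start at any of $t_1,\dots,t_L$, and an attack that starts at $t_j$ must be declared by $t_{j+1}$. Admissibility and the budget $R$ now refer to the whole interval $[0,t_{L+1}]$. The case $L=1$ is paid detection.

**Theorem 3.** *Let $t_b\ge t_0$, $0<t_c\le t_b$, and $0<R\le s_0t_b$.*

*(a) There are $L$ attacks that do not depend on $\theta$, one starting at each $t_j$, with the following property. For every $\theta\in\Theta$ and every admissible agent, even one that knows $\theta$, their average miss probability is at least*
$$c\,(1+R^2/t_b)^{-nm/(2L)},$$
*where $c$ does not depend on $L$.*

*(b) If also $t_c\ge t_0$, some admissible agent that knows only the exact Q-function has miss probability at most $C_L(1+R^2/t_b)^{-nm/(2L)}$ against every attack starting at any $t_j$. The constant $C_L$ depends on $L$.*

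The proof of (a) multiplies deception probabilities over successive rounds. This idea comes from authentication theory [15]; see also [16].

**Corollary 1.** *Let $T$ be large. Suppose that, for every $\theta\in\Theta$ and without an attack, an agent declares no breach on $[0,T]$ and has regret at most $T/\log^2T$, with probability at least $1-\alpha$. Then some attack stays undetected for time $cT/\log T$ with probability at least $c$.*

This follows from (a) with $L=\lceil nm\log T\rceil$ and $t_b=t_c=T/(L+1)$.

## V. Cost-Tradeoff and Convergence Analysis

We begin with the regime of [1].

**Theorem 4 (Free Detection).** *Assume (T1) and (T2). There is a constant $C_1$ such that, for $t_b\ge t_0$, $t_a<\infty$ and $C_1/t_a\le s\le s_0$,*
$$\delta^*\asymp\Big(1+\frac{t_a}{t_b}\Big)^{-k/2}(1+st_a)^{-nm/2}.$$
*The lower bound holds for all $0<s\le s_0$.*

The first factor measures the agent's advantage over the adversary. The second measures how much of its knowledge the agent withholds from its own control. The greedy gain $\hat K$ has regret rate of order $1/t_a$, so a greedy agent gains only a constant from the second factor.

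**Corollary 2.** *In the setting of Theorem 4, let $\delta$ be sufficiently small.*

*(a) If $s=C_1/t_a$, the learning time needed for $\delta^*\le\delta$ is $\Theta(t_b\,\delta^{-2/k})$.*

*(b) If $s\le s_0$ is fixed, then $t_a=C\delta^{-2/(nm)}/s$ suffices, however large $t_b$ is.*

The linear law of [1] therefore carries over at the greedy regret rate. Even there, for $n\ge2$, the ratio of model-free to model-based learning time is unbounded as $\delta\to0$. At a fixed regret rate, no lower bound of the form $\Omega(t_b)$ holds.

We next charge the agent for the detection phase.

**Theorem 5 (Paid Detection).** *Assume (T1) and (T2), or $t_a=\infty$. For $t_0\le t_c\le t_b$ and $C_1(1+t_b/t_a)\le R\le s_0t_b$, both model-free and model-based agents have*
$$\delta^*\asymp\Big(1+\frac{R\min\{R,t_a\}}{t_b}\Big)^{-nm/2}.$$

For small $\delta$ and large $t_b$, regret of order $\delta^{-1/(nm)}\sqrt{t_b}$ is thus necessary whatever $t_a$ is. It is also sufficient once $t_a$ has the same order.

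Finally we identify the constant. Let
$$z_\alpha=\Phi^{-1}(1-\alpha),\qquad \lambda(\theta)=\lambda_{\min}(P_\theta\Sigma_\theta P_\theta).$$

**Theorem 6 (Sharp Square-Root Law).** *Consider paid detection with $R=\rho\sqrt{t_b}$ and $1\le t_c=o(t_b)$, as $t_b\to\infty$.*

*(a) For every $\theta\in\Theta$ and every admissible agent, even one that knows $\theta$, the default version of Algorithm 2 is missed with probability at least*
$$\Phi\Big(z_\alpha-\frac{\rho}{2\sqrt{\lambda(\theta)}}\Big)-o(1).$$

*(b) Let $\theta_0$ be stabilizable, let $\rho>2z_\alpha\sqrt{\lambda(\theta_0)}$, and let $\Theta$ be a sufficiently small ball centered at $\theta_0$. Then some admissible agent that knows only the exact Q-function has miss probability at most $1/2+o(1)$ against every adversary.*

Near $\theta_0$, the threshold regret for miss probability $1/2$ is therefore $2z_\alpha\sqrt{\lambda(\theta_0)\,t_b}$. As $\rho\to0$, the bound in (a) tends to $1-\alpha$, which is the miss probability of an alarm that ignores the data.

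## VI. A Worked Example

Take $n=m=1$ and $S=1$. An eavesdropper that sees the optimal gain $K$ and the closed-loop pole $F<0$ computes
$$B=-\frac{2FK}{1+K^2},\qquad A=F+BK.$$
For the integrator $(A,B)=(0,1)$ we have $K=1$, $F=-1$, $P=1$ and $\Sigma=1/2$. Hence $\lambda=1/2$, and the threshold is $z_\alpha\sqrt{2t_b}$, about $2.33\sqrt{t_b}$ at $\alpha=0.05$. The agent in Theorem 6(b) spends half of this on a gain offset with a secret sign, and half on the probe.

## VII. Conclusion

In the continuous-time LQR, the knowledge that authenticates the plant is also the knowledge that the agent needs for control. The linear learning-time law of [1] is one regime of a tradeoff among training, listening time and regret. When detection is charged and the window is short, even exact knowledge of the plant cannot bring the regret below order $\sqrt{t_b}$.

## VIII. Future Work

Our lower bounds persist against stronger adversaries. Our upper bounds assume that the adversary stops consulting the plant, and they use a high-frequency probe. Relay attacks and bandwidth limits remain to be studied. So do the dependence on dimension and the sharp constant at miss probabilities other than $1/2$.

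## Appendix A. Auxiliary Results

### Proof of Lemma 1

If $F=A-BY$ and $K=B^TP$ with $P$ symmetric, then
$$F^TP+PF+N(Y,K)=A^TP+PA-K^TK+S.$$
So the Lyapunov equation defining $\mathsf P$ is the Riccati equation (2). If $K=K_\theta$ and $F=A-BY$, this gives $P_\theta=\mathsf P$ and hence $\theta=\Psi$. Conversely, if $\theta=\Psi$, then $A-BY=F$ is Hurwitz and $\mathsf P\succ0$ solves (2). Thus $\theta$ is stabilizable, $\mathsf P=P_\theta$, and $K=K_\theta$.

The triples $(A-BK_\theta,K_\theta,K_\theta)$ with $\theta\in\Theta$ form a compact subset of $\mathcal O$. Take $\mathcal C$ to be a small closed neighborhood of this set, and take $\rho_0$ small. Smooth maps on $\mathcal O$ are Lipschitz on $\mathcal C$. ∎

Below, $\mathcal F$ denotes the compact set of first components of triples in $\mathcal C$.

**Lemma 2.** *Let $F$ range over a compact set of Hurwitz matrices, and let $dy=Fy\,dt+dw$ with $y_0=0$. For $a\ge0$ and $t\ge1$, with constants depending on the set:*

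*(a) $\mathbb E\big\|t^{-1}\int_a^{a+t}yy^T-\Sigma_F\big\|^2\le C/t$.*

*(b) $\mathbb E\exp\big(ct^{-1}\int_0^t|y|^2\big)\le C$.*

*(c) If $dx=(Fx+f)\,dt+dw$ and $x_0=0$, then $\int_0^t|x-y|^2\le C\int_0^t|f|^2$.*

*Proof.* Uniformly, $\|e^{Ft}\|\le Ce^{-ct}$. Hence $\mathbb E\,y_ry_r^T$ converges exponentially to $\Sigma_F$, and the covariances of $y$ decay exponentially. Isserlis' formula for Gaussian fourth moments gives (a). Jensen's inequality in time reduces (b) to a bound on $\sup_r\mathbb Ee^{c|y_r|^2}$, which holds for small $c$. Part (c) is Young's convolution inequality. ∎

The next lemma is a standard Gaussian comparison. Similar arguments are used in differential privacy [17].

**Lemma 3.** *Let $d\mathbb Q/d\mathbb P=\exp(M_T-\langle M\rangle_T/2)$, where $M$ is a continuous local martingale started at zero. If $\mu>0$ and $\mathcal E\subseteq\{\langle M\rangle_T\le\mu^2\}$, then*
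$$\mathbb Q(\mathcal E)\ge\Phi\big(\Phi^{-1}(\mathbb P(\mathcal E))-\mu\big).$$

*Proof.* Let $\tau$ be the smaller of $T$ and the first time that $\langle M\rangle$ exceeds $\mu^2$. With $g$ an independent standard normal variable, set $X=M_\tau+(\mu^2-\langle M\rangle_\tau)^{1/2}g$. Novikov's criterion gives $\mathbb Ee^{aX}=e^{a^2\mu^2/2}$ for all $a$, so $X$ is $\mathcal N(0,\mu^2)$. Since $\tau=T$ on $\mathcal E$, we have $\mathbb Q(\mathcal E)=\mathbb E[1_{\mathcal E}e^{X-\mu^2/2}]$. Among events of a given probability, a lower tail of $X$ minimizes this expectation. ∎

## Appendix B. Correctness of the Detection Algorithm

### Proof of Theorem 1(a)

Each estimate below holds with probability as close to one as we wish, after enlarging its constant.

By (T1), $\|\hat\psi-\psi(\theta)\|\le C\epsilon$. Hence $\|Y-K_\theta\|\le C\eta\le\rho_0$ and $F=A-BY\in\mathcal F$. Let $y$ be the process of Lemma 2 for this $F$. Then $x=y$ up to time $t_b$.

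On the detection window, $\int vv^Tdt=EI$. The primitive $V_t=\int_{t_b}^tv$ vanishes at both ends and tends to zero uniformly as $\omega\to\infty$. The process $x-y-BV$ is the response of the stable system to the input $FBV$. Also, $\int xv^Tdt=-\int dx\,V^T$. For large $\omega$ we therefore have
$$\int|x-y|^2dt\le1,\qquad \mathbb E\Big\|\int xv^Tdt\Big\|^2\le1.\tag{5}$$
By Lemma 2(a), the matrix $G_c=\int xx^Tdt$ has all its eigenvalues of order $t_c$. Now
$$\tilde B-B=\frac1E\Big(\int dw\,v^T+F\int xv^Tdt\Big),\qquad \tilde F-F=\Big(\int dw\,x^T+B\int vx^Tdt\Big)G_c^{-1}.\tag{6}$$
Itô's isometry and Chebyshev's inequality give $\|\tilde B-B\|\le CE^{-1/2}$ and $\|\tilde F-F\|\le Ct_c^{-1/2}$.

Both $D_0$ and $D_1$ vanish when all estimates are exact. So no breach is declared if $\kappa$ is large enough. The regret bounds follow from $u+K_\theta x=(K_\theta-Y)x+v$, Lemma 2(a), and (5). ∎

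### Proof of Theorem 1(b)

For $i\ge1$, let $\mathcal I_i$ be the event that $i$ is the least positive integer with $\|\hat\psi-\psi(\theta)\|\le i\epsilon$. Then $\Pr_\theta(\mathcal I_i)\le Ci^{-p}$.

Fix a small constant $c_1$. The levels with $i\epsilon>c_1$ have total probability at most $C\epsilon^p$, which is within the claimed bound. On the other levels, $\|Y-K_\theta\|\le\rho_1$. We can make $\rho_1\le\rho_0$ as small as we wish by decreasing $c_0$ and $c_1$.

*Step 1: What the adversary knows.* Put $F=A-BY$. Given $\theta$ and $\hat\psi$, the gain $Y$ has density at most $C\eta^{-nm}$. For fixed $Y$, the map $(A,B)\mapsto(F,B)$ preserves volume. So on $\mathcal I_i$ the triple $(F,B,Y)$ has a subprobability density of at most $Ci^{-p}\eta^{-nm}$, with bounded support.

Given this triple and $\hat\psi$, the learning-phase path $x$ has density
$$\ell_x(F)=\exp\Big(\int(Fx)^Tdx-\tfrac12\operatorname{tr}(FGF^T)\Big)$$
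with respect to Wiener measure $\mathbb W$, where $G=\int_0^{t_b}xx^Tdt$. Under attack, $(\tilde F,\tilde B)$ is a function of $Y$, this path, and the adversary's coins.

*Step 2: What acceptance requires.* We claim that on $\mathcal I_i$, acceptance implies
$$\|B-\tilde B\|\le Cir_1\qquad\text{and}\qquad F\in\mathcal S.$$
Here $\mathcal S\subseteq\mathcal F$ depends only on $(i,Y,B,\tilde F)$ and lies within distance $Cir_0$ of an affine subspace of codimension $k$. In the model-based case this is immediate.

In the model-free case, the first inequality follows from $\|\hat P^{-1}\hat K^T-B\|\le Ci\epsilon$. For the second, note that $r_0$ and $\eta$ are small, so acceptance gives
$$\tilde F^T\hat P+\hat P\tilde F=D_0-N(Y,\hat K)\preceq-cI.$$
Thus $\tilde F$ is Hurwitz and $\mathcal L_{\tilde F}(I)\preceq\hat P/c$. It follows that $\mathcal L_{\tilde F}$ has norm at most $C$ on symmetric matrices. Since $\hat P=\mathcal L_{\tilde F}(N(Y,\hat K)-D_0)$, we obtain
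$$\|P_\theta-\mathcal L_{\tilde F}(N(Y,K_\theta))\|\le Cir_0.\tag{7}$$

Let $\mathcal S$ be the set of $F$ for which $\theta=(F+BY,B)$ belongs to $\Theta$, has $\|Y-K_\theta\|\le\rho_1$, and satisfies (7). Take $\mathcal S$ to be empty if $\tilde F$ lacks the two properties just derived.

Consider $F,F'\in\mathcal S$, with Q-functions $(P,K)$ and $(P',K')$. As $K-K'=B^T(P-P')$,
$$\|N(Y,K)-N(Y,K')\|\le2\rho_1\|K-K'\|\le C\rho_1\|P-P'\|.$$
For small $\rho_1$, (7) then gives $\|P-P'\|\le Cir_0$. Because $F^TP+PF+N(Y,K)=0$, it follows that
$$\|F^TP'+P'F+N(Y,K')\|\le Cir_0 .$$
The map $F\mapsto F^TP'+P'F$ is onto the symmetric matrices, with bounded right inverse $M\mapsto(P')^{-1}M/2$. Fixing $F'$ proves the claim.

*Step 3: Integration.* Let $h=c/\sqrt{t_b}$ with $c$ small. The function $\log\ell_x$ is quadratic. By Jensen's inequality, its exponential averaged over the $h$-ball about $F$ is at least $\ell_x(F)\exp(-h^2\operatorname{tr}G/2)$. The set $\mathcal S$ occupies a fraction at most $C\min\{1,ir_0/h\}^k$ of any $h$-ball. Hence
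$$\int_{\mathcal S}\ell_x(F)\,dF\le C\min\{1,ir_0/h\}^k\,e^{h^2\operatorname{tr}G/2}\int_{\mathcal F^+}\ell_x(F)\,dF,$$
where $\mathcal F^+$ is a fixed compact neighborhood of $\mathcal F$ consisting of Hurwitz matrices.

By Lemma 2(b), the product of the last two factors has $\mathbb W$-integral at most $C$. Integration over $B$ contributes $C(ir_1)^{nm}$, and $Y$ ranges over a bounded set. The probability of acceptance together with $\mathcal I_i$ is therefore at most
$$C\,i^{k+nm-p}\,(r_1/\eta)^{nm}\min\{1,r_0\sqrt{t_b}\}^k.$$
Since $p=k+nm+2$, the sum over $i$ converges. ∎

## Appendix C. System Identification from Optimality

### Proof of Theorem 2

Put $f=u+K_\theta x$, so that $dx=((A-BK_\theta)x+Bf)\,dt+dw$. Let $y$ be the process of Lemma 2 for $A-BK_\theta$. If the budget is met, then $\int|x-y|^2\le Cst_b$. Lemma 2(a) and the Cauchy–Schwarz inequality give the first part of (4), outside an event of probability $\beta/2$. For suitable $s_0$ and $t_0$, the eigenvalues of $G$ are then of order $t_b$.

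Next, $K_\theta-Y=(\int fx^Tdt)G^{-1}$. So $(K_\theta-Y)x$ is the orthogonal projection of $f$, in $L^2[0,t_b]$, onto the linear functions of $x$. This proves the second part of (4), and with it the first part of (3).

Finally, the definition of $Y$ gives the exact identity
$$\hat F=A-BY+\Big(\int dw\,x^T\Big)G^{-1}.$$
Stop the integral when $\int|x|^2$ first exceeds $Ct_b$. The stopped integral has second moment $O(t_b)$. By Chebyshev's inequality it has norm $O(\sqrt{t_b})$ outside an event of probability $\beta/2$. This completes (3). ∎

From now on we decrease $s_0$ and increase $t_0$ so that both bounds in (3) are at most $\rho_0/4$.

We also record an identity. If Algorithm 2 uses $(\tilde A,\tilde B)=\Psi(\hat F,Y,\tilde K)$, and $F=A-BY$, then its drift differs from the true drift by
$$\Delta_t=(\hat F-F)x_t+(\tilde B-B)(u_t+Yx_t).\tag{8}$$

## Appendix D. Extension to Asynchronous Attacks

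### Proof of Theorem 3(a)

Set $s=R/t_b$ and $\beta=(1-\alpha)/4$. Let $C_2$ be the constant in (3), and let $q$ be the uniform law on the ball of radius $2C_2\sqrt s$ about $Y$.

For a guess $\tilde K$, let $\Lambda_j(\tilde K)$ be the likelihood ratio over $[t_1,t_j]$ of the model in Algorithm 2 to the true plant. Put $M_j=\int\Lambda_j\,dq$, so that $M_1=1$.

The $j$th attack listens until $t_j$, draws $\tilde K$ from $\Lambda_j\,dq/M_j$, and simulates that model. The true likelihood cancels from this distribution, so the attack does not use $\theta$. Up to time $t_{j+1}$, the law under this attack has density $M_{j+1}/M_j$ with respect to the law without attack.

All expectations below are taken without attack. Let $\mathcal G$ be the event that no breach is declared, the budget is met, (3) holds, and $\int_0^{t_{L+1}}|x|^2\le CLt_b$. By Theorem 2 and Lemma 2, $\Pr(\mathcal G)\ge1-\alpha-2\beta$.

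Write $\delta_j$ for the miss probability of the $j$th attack. The inequality of arithmetic and geometric means gives
$$\frac1L\sum_{j=1}^L\delta_j\ \ge\ \mathbb E\Big[1_{\mathcal G}\frac1L\sum_{j=1}^L\frac{M_{j+1}}{M_j}\Big]\ \ge\ \mathbb E\big[1_{\mathcal G}M_{L+1}^{1/L}\big].$$

Let $r=\min\{C_2\sqrt s,R^{-1/2}\}$, and let $q'$ be uniform on the $r$-ball about $K_\theta$. On $\mathcal G$ we have $q\ge\gamma q'$, where
$$\gamma=\Big(\frac{r}{2C_2\sqrt s}\Big)^{nm}\ge c\,(1+R^2/t_b)^{-nm/2}.$$
By concavity,
$$\frac1L\sum_{j=1}^L\delta_j\ge\gamma^{1/L}\int\mathbb E\big[1_{\mathcal G}\Lambda_{L+1}(\tilde K)^{1/L}\big]\,q'(d\tilde K).\tag{9}$$

Fix $\tilde K$ in the support of $q'$. On $\mathcal G$, Lemma 1 gives $\|\tilde B-B\|\le C(r+t_b^{-1/2})\le CR^{-1/2}$. Also, on $[t_1,t_{L+1}]$,
$$\int|u+Yx|^2\le2R+2\|Y-K_\theta\|^2\int|x|^2\le CLR.$$
By (8), $\int|\Delta|^2\le CL$ on $\mathcal G$.

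Now $\log\Lambda_{L+1}=\int\Delta^Tdw-\frac12\int|\Delta|^2$. Stop the martingale when its quadratic variation exceeds $CL$, and apply Chebyshev's inequality. This shows that $\log\Lambda_{L+1}\ge-CL$ on a subset of $\mathcal G$ of probability at least $1-\alpha-3\beta=\beta$. The expectation in (9) is therefore at least a constant independent of $L$. ∎

### Proof of Theorem 3(b)

Constants may now depend on $L$. For a small constant $c_1$, set
$$\eta^2=c_1R/t_b,\qquad \varrho=(c_1^2R^2/t_b)^{1/L},\qquad E_j=\eta^{-2}\varrho^{\,j}.$$
If $\varrho\le2$, the claim is trivial: play the optimal gain and never declare a breach.

Otherwise, draw $Y$ once as in Algorithm 1. In the $j$th window, probe with energy $E_j$ and apply only the test on $D_1$. Since $E_L=c_1R$, the proof of Theorem 1(a) and a union bound show that this agent is admissible.

Consider an attack at $t_j$, and reveal $F=A-BY$ and $Y$ to the adversary. As before, $(F,B,Y)$ has bounded support and density at most $C\eta^{-nm}$. By Lemma 1, $B$ is within $C\eta$ of $B^\circ=\mathsf B(F,Y,Y)$.

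Let $E'=E_1+\dots+E_{j-1}$. For $j>1$, Girsanov's formula shows that
$$O=\frac1{E'}\int_{t_1}^{t_j}(dx-Fx\,dt)\,v^T$$
is sufficient for $B$. It equals $B$ plus independent $\mathcal N(0,1/E')$ entries. Its density $\varphi(o-B)$ satisfies
$$\int\sup_{\|B-B^\circ\|\le C\eta}\varphi(o-B)\,do\le C(1+\eta\sqrt{E'})^{nm}.$$

Acceptance requires $\|\tilde B-B\|\le CE_j^{-1/2}$, and $\tilde B$ is a randomized function of $(F,Y,O)$. The miss probability is therefore at most
$$C\eta^{-nm}E_j^{-nm/2}(1+\eta\sqrt{E'})^{nm}\le C\varrho^{-nm/2}.$$
For $j=1$ there is no observation $O$, and the same bound holds with $E'=0$. ∎

## Appendix E. Cost-Tradeoff and Convergence Analysis

### Proof of Theorem 4

*Upper bound.* Apply Theorem 1 with $\eta=c\sqrt s$ and $t_c=E=t_a$. Its hypotheses hold for a suitable $C_1$, and $r_0=r_1=2\kappa\epsilon$.

*Lower bound.* Let $\beta=(1-\alpha)/4$. Partition the space of values of $\psi$ into congruent cubes of diameter $\beta\epsilon/C_0$. Let $J(\theta)$ be the cube that contains $\psi(\theta)$.

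Given $H$, let $U$ be the set of plants in $\Theta$ that satisfy (3). Call a cube *listed* if it meets $\psi(U)$. We claim that the number of listed cubes is at most
$$N_*=C(1+t_a/t_b)^{k/2}(1+st_a)^{nm/2}.$$

By Lemma 1, a plant in $U$ has the form $\Psi(F',Y,K')$. Here $F'$ lies in a ball of radius $Ct_b^{-1/2}$ and $K'$ in a ball of radius $C\sqrt s$. Cover the second ball by $C(1+\sqrt s/\epsilon)^{nm}$ sets of diameter $\epsilon$.

- In the model-based case, cover the first ball by $C(1+t_b^{-1/2}/\epsilon)^{n^2}$ such sets, and use that $\Psi$ is Lipschitz.
- In the model-free case, on each set in the cover, $\mathsf P(F',Y,K')$ ranges over a set of diameter $C(\epsilon+t_b^{-1/2})$ in the $k$-dimensional space of symmetric matrices.

In both cases the claim follows.

The adversary selects each listed cube with probability $1/N_*$, and otherwise acts arbitrarily. Having selected a cube $j$, it simulates a plant $\theta'=(A',B')$ drawn from the density proportional to
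$$1\{\theta'\in\Theta,\ J(\theta')=j\}\,\exp\Big(\int_0^{t_b}(A'x+B'u)^Tdx-\frac12\int_0^{t_b}|A'x+B'u|^2dt\Big).\tag{10}$$

Let $\mathcal E$ be the event that no breach is declared and $J(\theta)$ is listed. Without attack, $\Pr(\mathcal E)\ge1-\alpha-\beta$ by Theorem 2. Let $\Pr^*$ describe the attack in which the adversary is told $J(\theta)$ and uses it in (10). The miss probability of the actual adversary is at least $\Pr^*(\mathcal E)/N_*$.

Now modify both experiments by drawing $\sigma$ from its law at a fixed plant in $\Theta$ that has the same cube as $\theta$. By (T2), each probability changes by at most $\beta$.

After this change, $\sigma$ is independent of $\theta$ given $J(\theta)$. By Girsanov's formula, (10) is then exactly the conditional law of $\theta$ given $J(\theta)$, $\sigma$, the agent's coins, and $H$. Simulating a draw from (10) therefore has the same law as continuing with the true plant. So $\mathcal E$ has equal probability in the two modified experiments.

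It follows that $\Pr^*(\mathcal E)\ge1-\alpha-3\beta=\beta$, and hence $\delta^*\ge\beta/N_*$. ∎

### Proof of Theorem 5

For the upper bound, apply Theorem 1 with $\eta^2=cR/t_b$ and $E=cR$, enlarging $C_1$ if needed. The budget is met, and
$$(r_1/\eta)^2\le\frac{Ct_b}{R\min\{R,t_a\}}.$$

For the lower bound, use Theorem 3(a) with $L=1$ when $t_a\ge R$. When $t_a<R$, use Theorem 4 with $s=R/t_b$. Its first factor is then of constant order, because $t_a\le t_b$. ∎

### Proof of Theorem 6(a)

Fix a small $\beta>0$. Write $P,K,\Sigma,\lambda$ for the quantities at $\theta$, and put $Z=Y-K$ and $F=A-BY$. Let $R_1$ and $R_2$ be the regrets in the two phases.

By Theorem 2 and Lemma 2, there is an event $\mathcal E$ of probability at least $1-\alpha-2\beta$ without attack, on which:

- no breach is declared, and $R_1+R_2\le\rho\sqrt{t_b}$;
- (3) and (4) hold with $s=\rho/\sqrt{t_b}$;
- $\int_{t_b}^{t_b+t_c}|x|^2\le C(t_c+R)=o(t_b)$.

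On $\mathcal E$ we have $\|Z\|=O(t_b^{-1/4})$. Since $P=\mathcal L_F(S+Y^TY-Z^TZ)$, we get $\mathsf P(\hat F,Y,Y)=P+O(t_b^{-1/2})$. The adversary's input matrix therefore satisfies
$$\tilde B-B=P^{-1}Z^T+O(t_b^{-1/2}).\tag{11}$$
By the definition of $\lambda$ and by (4),
$$\lambda t_b\|P^{-1}Z^T\|^2\le t_b\operatorname{tr}(Z\Sigma Z^T)\le(1+o(1))R_1 .$$

In $L^2[t_b,t_b+t_c]$, the norm of $u+Yx$ is at most $\sqrt{R_2}+o(t_b^{1/4})$. The first term of (8) has norm $o(1)$. Hence, uniformly on $\mathcal E$,
$$\|\Delta\|_{L^2}\le\sqrt{\frac{R_1R_2}{\lambda t_b}}+o(1)\le\frac{\rho}{2\sqrt\lambda}+o(1).$$
Apply Lemma 3 to $M=\int\Delta^Tdw$. Then let $t_b\to\infty$ and $\beta\to0$. ∎

### Proof of Theorem 6(b)

Write $P_0,\Sigma_0,\lambda_0$ for the quantities at $\theta_0$. Let $g$ be a unit eigenvector of $P_0\Sigma_0P_0$ for $\lambda_0$. Let $a$ be the first coordinate vector of $\mathbb R^m$, and put $D=ag^TP_0$. Choose $z_\alpha<z'<z''$ with $2z''\sqrt{\lambda_0}<\rho$, and set
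$$\eta^2=\frac{z''}{\sqrt{\lambda_0t_b}},\qquad E=z''\sqrt{\lambda_0t_b},\qquad\text{so that}\qquad \eta\sqrt E=z''.$$

The agent draws a uniform sign $\xi$ and uses the gain $Y=K_\theta+\xi\eta D$. It probes only the first input, with energy $E$, and computes $\tilde b=E^{-1}\int v_{t,1}\,g^Tdx_t$. From its Q-function it knows $B=P_\theta^{-1}K_\theta^T$, and hence $b=g^TBa$. It declares a breach if
$$\xi\sqrt E\,(\tilde b-b)>z'.$$

*Admissibility.* By (5) and (6), without attack $\sqrt E(\tilde b-b)$ is asymptotically standard normal. The false-alarm probability thus tends to $1-\Phi(z')<\alpha$. By Lemma 2 and $t_c=o(t_b)$, the regret is
$$\eta^2t_b\,g^TP_0\Sigma_\theta P_0g+E+o_{\mathbb P}(\sqrt{t_b}).$$
For small $\Theta$, this is below $\rho\sqrt{t_b}$ with probability tending to one. Both statements are uniform in $\theta$.

*Acceptance requires guessing the sign.* Let $F=A-BY$ and $b^\circ=g^T\mathsf B(F,Y,Y)a$. The calculation leading to (11) gives
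$$b^\circ-b=\xi\eta\,g^TP_\theta^{-1}P_0g+O(\eta^2).$$
For small $\Theta$ and large $t_b$, it follows that $\xi\sqrt E(b^\circ-b)>z'$. Acceptance then forces $\xi(\tilde b-b^\circ)<0$.

Under attack, $\tilde b-b^\circ$ is a randomized function of $(F,Y)$. The miss probability is therefore at most the best probability of guessing $\xi$ from $(F,Y)$.

*The sign is hidden.* By Lemma 1, for fixed $\xi$ the map $\theta\mapsto(F,Y)$ is a diffeomorphism onto its image, with inverse $\Psi_\xi(F,Y)=\Psi(F,Y,Y-\xi\eta D)$. Given $\xi$, the pair $(F,Y)$ thus has density
$$\frac{1\{\Psi_\xi(F,Y)\in\Theta\}\,|\det\nabla\Psi_\xi(F,Y)|}{\operatorname{vol}\Theta}.$$
As $\eta\to0$, both densities converge almost everywhere to the probability density obtained at $\eta=0$. By Scheffé's lemma, their total variation distance tends to zero. The best guess of $\xi$ therefore succeeds with probability $1/2+o(1)$. ∎
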